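# THE COST OF DELAYS IN RELAXED ASYNCHRONOUS ITERATIONS FOR SPARSE LINEAR COMPLEMENTARITY PROBLEMS BEYOND H-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the two-sweep asynchronous multisplitting methods of Bai and Huang when delays and gaps between updates are bounded by $\tau$, and each processor holds current values of the variables it updates. The cost is the worst-case number of steps needed to halve the error under the best stationary parameters. For an H-matrix with positive diagonal it is of order $\tau$. We construct positive definite five-point matrices of order $\tilde n^2$, arbitrarily close to symmetric M-matrices, whose cost is at least $c\tau^{\lfloor(\tilde n-1)/4\rfloor}$. Conversely, every five-point P-matrix has cost at most $C\tau^{3\tilde n}$. For $I+aK$, where $K$ is a generic skew-symmetric matrix with any prescribed graph and $a$ is large, we determine the exponent of $\tau$ exactly. It is a parity variant of the vertex ranking number, and is NP-hard to compute from the graph. All constants depend on the matrix.

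*Key words:* Linear complementarity problem, Matrix multisplitting, Asynchronous iteration, Lower bound, Vertex ranking.

## 1. Introduction

For a sparse matrix $M=(m_{kj})\in\mathbb R^{n\times n}$ and a vector $q\in\mathbb R^n$, consider the Linear Complementarity Problem (LCP)

$$z\ge0,\qquad Mz+q\ge0,\qquad z^T(Mz+q)=0.$$

Projected relaxation methods for it were developed by Mangasarian [15], Ahn [1] and many others; see the survey [14]. Bai and Evans [2] gave multisplitting versions. Bai and Huang [3] then introduced asynchronous methods in which a processor applies two sweeps to an arbitrary subset of its variables, with five scalar parameters and two positive diagonal matrices at the user's disposal. The convergence theory in [3, 4] assumes that $M$ is an H-matrix with positive diagonal. The experiments in [3] use a five-point matrix.

If the delays are unrestricted, the H-matrix hypothesis cannot be removed, by the theorem of Chazan and Miranker [8]. For bounded delays, Bertsekas and Tsitsiklis [5] and Tseng [17] treated symmetric positive definite problems by small steps. Carson and Ma [7] recently gave rates for randomized iterations on symmetric positive definite linear systems. For nonsymmetric problems, Wang, Yi, Zavlanos and Johansson [18] proved convergence under quasidominance, which is again a condition of H-matrix type, and showed that convergence can fail without it.

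In this paper we ask what the parameters in [3] can achieve outside the H-matrices, if they are tuned to the matrix and to a bound $\tau$ on delays and update gaps. We assume that each processor holds current values of the variables it updates. Let $T(M,\tau)$ be the optimal worst-case number of steps that halves the error. For H-matrices with positive diagonal it has order $\tau$. We prove that immediately outside this class the exponent of $\tau$ can be of order $\sqrt n$, even for positive definite five-point matrices. No five-point P-matrix has an exponent of larger order. We also find the exact exponent for shifted skew-symmetric matrices with large generic entries, on every graph. These statements concern stationary parameters and the dependence on $\tau$ for a fixed matrix.

Several ingredients are classical. Stabilization by a strongly graded diagonal matrix is due to Fisher and Fuller [10], and the elimination of fast variables comes from singular perturbation theory [13]. Our Lyapunov function is in the spirit of Meshulam's boundedness theorem for products of projections [16]. We also use nested dissection [12] and vertex rankings [6]. Our contribution is to count the time scales that a given sparse matrix needs. The count is bounded below through principal minors and above through symmetry of Schur complements, and on the shifted skew-symmetric class the two bounds meet.

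## 2. Preliminaries

Let $n\ge2$ and $N=\{1,\dots,n\}$. Unless stated otherwise, $\|\cdot\|$ is the maximum norm. We write $\rho(\cdot)$ for the spectral radius and $e_k$ for the $k$-th unit vector. For $S\subseteq Z\subseteq N$, $M[S]$ is the principal submatrix on $S$ and $M[Z]/M[S]$ is the Schur complement. We put $\Delta(S)=\det M[S]$ and $\Delta(\emptyset)=1$.

The matrix $M$ is a P-matrix if all $\Delta(S)$ are positive. This holds if $M$ is positive definite, that is, if $x^TMx>0$ for $x\ne0$. A matrix with unit diagonal is an H-matrix if $\rho(|I-M|)<1$, or equivalently if $|I-M|u\le\theta u$ for some $u>0$ and $\theta<1$. Such a matrix is also a P-matrix.

**Lemma 2.1.** (*see [9]*) *The LCP has a unique solution $z^*$ for every $q$ if and only if $M$ is a P-matrix. In that case $z^*$ is a Lipschitz continuous, piecewise linear function of $q$. On each piece there is a set $S$ with $z^*_S=-M[S]^{-1}q_S$ and $z^*=0$ outside $S$. Principal submatrices and Schur complements of P-matrices are P-matrices.*

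Let $u\ne v$ lie outside $W\subseteq N$, and put $Q=M[W\cup\{u,v\}]/M[W]$. Then $Q_{uv}\Delta(W)$ is a bordered determinant. Grouping its terms by the cycle through the border index gives the standard expansion

$$Q_{uv}\Delta(W)=\sum_P(-1)^{|P|-1}m(P)\,\Delta(W\setminus P).\tag{2.1}$$

Here $P$ runs over the simple paths from $u$ to $v$ with inner vertices in $W$, $|P|$ is the number of edges, and $m(P)$ is the product of the entries of $M$ along $P$.

We call $(u,v,W)$ an *obstruction* if

$$\frac{Q_{uv}Q_{vu}}{Q_{uu}Q_{vv}}<-1,\tag{2.2}$$

or equivalently

$$\Delta(W\cup\{u,v\})\,\Delta(W)>2\,\Delta(W\cup\{u\})\,\Delta(W\cup\{v\}).\tag{2.3}$$

A *level map with $r$ levels* is a map $\ell:N\to\{0,\dots,r-1\}$. Write $N_l=\ell^{-1}(l)$, and define $N_{<l}$ and $N_{\le l}$ accordingly. We call $\ell$

(a) *unobstructed*, if no obstruction satisfies $\ell(u)=\ell(v)\ge\ell(w)$ for all $w\in W$ (for $W=\emptyset$ this condition is $\ell(u)=\ell(v)$);

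(b) *symmetrizing*, if $M[N_0]$ is empty or an H-matrix, and $M[S\cup N_l]/M[S]$ is symmetric for all $l\ge1$ and $S\subseteq N_{<l}$.

Let $r_-(M)$ and $r_+(M)$ be the least numbers of levels in (a) and (b), respectively. An injective map has both properties.

## 3. Description of the Methods

Let $M$ be a P-matrix. Processor $i\in\{1,\dots,\alpha\}$ owns a set $J_i\subseteq N$, and these sets may overlap. The multisplitting supplies strictly lower triangular matrices $L_i$, strictly upper triangular matrices $U_i$, and weights $e_k^{(i)}\ge0$. The weights vanish for $k\notin J_i$ and satisfy $\sum_ie_k^{(i)}=1$.

**Method** (*see [3]*). At step $p$, processor $i$ has a set $J_i(p)\subseteq J_i$, and at least one of these sets is nonempty. It reads the vector $x$ with $x_j=z_j^{s_j^{(i)}(p)}$. It computes $x'$ and $x''$, which equal $x$ outside $J_i(p)$, from

$$
\begin{aligned}
x'_k&=\Big(x_k-\varphi_k^{(1)}\big[\gamma_1L_i(x'-x)+\omega_1(Mx+q)\big]_k\Big)_+,\\
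x''_k&=\Big(x'_k-\varphi_k^{(2)}\big[\gamma_2U_i(x''-x')+\omega_2(Mx'+q)\big]_k\Big)_+,
\end{aligned}
\qquad k\in J_i(p).\tag{3.1}
$$

With $z^{p+1,i}=\beta x''+(1-\beta)x$, the new iterate is

$$z_k^{p+1}=z_k^p+\sum_{i:\,k\in J_i(p)}e_k^{(i)}\big(z_k^{p+1,i}-z_k^p\big),\qquad k\in N.\tag{3.2}$$

The parameters $\gamma_1,\gamma_2\ge0$ and $\omega_1,\omega_2,\beta,\varphi_k^{(1)},\varphi_k^{(2)}>0$ do not depend on $p$. This is Method II of [3], and $\beta=1$ gives Method I. A positive row scaling can be absorbed into the $\varphi_k^{(j)}$, so from now on $M$ has unit diagonal.

We call the schedule *$\tau$-bounded* if

(A1) each $k\in J_i$ belongs to $J_i(p)$ at least once in any $\tau$ consecutive steps;

(A2) $p-\tau<s_j^{(i)}(p)\le p$;

(A3) $s_k^{(i)}(p)=p$ for $k\in J_i(p)$.

These are the usual conditions of partial asynchronism [5]. By (A1), the numbers $\mathcal I_k^p=\sum_{i:\,k\in J_i(p)}e_k^{(i)}\in[0,1]$ satisfy

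$$\sum_{p=p_0}^{p_0+\tau-1}\mathcal I_k^p\ge1.\tag{3.3}$$

The *halving time* of a choice of parameters is the least $T\le\infty$ such that

$$\|z^p-z^*\|\le\tfrac12\|z^0-z^*\|$$

for all $p\ge T$, all $q$, all $z^0\ge0$ and all $\tau$-bounded schedules. Let $T(M,\tau)$ be its minimum over the parameters. In Sections 4 and 5 we prove

$$c\,\tau^{r_-(M)}\le T(M,\tau)\le C\,\tau^{r_+(M)},\qquad\tau\ge1.\tag{3.4}$$

The constants $c,C>0$ depend only on $M$, so the bounds hold for every multisplitting and every number of processors. For an H-matrix, $r_+(M)=1$ and $T(M,\tau)$ has order $\tau$.

## 4. Convergence Theories

Within one level, some variables may be updated $\tau$ times as often as others. The errors of the frequent updates can then outweigh the descent produced by the rare ones. For this reason the proof uses the maximum of several partially minimized energies.

**Theorem 4.1.** *Let the P-matrix $M$ have a symmetrizing level map $\ell$ with $r$ levels. There are $\varepsilon,R,C_0>0$, depending only on $M$, such that the parameters*

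$$\gamma_1=\gamma_2=0,\quad\omega_1=\omega_2=\beta=1,\quad\varphi_k^{(1)}=\varphi_k^{(2)}=h_{\ell(k)},\quad h_l=(\varepsilon/\tau)^l\tag{4.1}$$

*have halving time at most $C_0\tau^r$. Moreover, for every $q$, every $z^0\ge0$ and every $\tau$-bounded schedule,*

$$\|z^p-z^*\|\le R\,2^{-\lfloor p/(C_0\tau^r)\rfloor}\|z^0-z^*\|.$$

*Proof.* Window $t$ consists of the steps $t\tau\le p<(t+1)\tau$. Put $\zeta^t=z^{t\tau}$. The *values* of variable $k$ in window $t$ are the numbers $z_k^p$ with $t\tau\le p\le(t+1)\tau$, together with the local results $x_k',x_k''$ computed by (3.1) in that window. Each such computation has the form

$$\tilde z_k\mapsto\big(\tilde z_k-h_{\ell(k)}(M\tilde z+q)_k\big)_+,\tag{4.2}$$

where the entries of $\tilde z$ are values from windows $t-1$ and $t$. We call $(M\tilde z+q)_k$ its residual.

Start from arbitrary nonnegative vectors $z^{-\tau},\dots,z^0$ within distance 1 of $z^*$, which form window $-1$. We show that all values stay within $R$ of the corresponding entries of $z^*$, and within $1/2$ after $O(\tau^{r-1})$ windows. The theorem follows by restarting, since the iteration is positively homogeneous in $(z,q)$.

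Below, $c,C,C_1,C_2$ denote positive constants depending only on $M$. We take $R\ge1$ and $\varepsilon R\le1$. In Steps 1–3 we assume that all values up to a window $\bar t\ge1$ are within $R$ of $z^*$, and work up to that window. Step 4 removes this assumption.

*Step 1. Variables with large residuals.* Let

$$N_\infty=\{k:(Mz^*+q)_k\ge(\|M\|+1)R\}.$$

For $k\in N_\infty$ we have $z_k^*=0$, and every residual is at least 1. The values of $k$ therefore stay in $[0,1]$, and (4.2) multiplies them by at most $1-h_{r-1}$. By (A3) and (3.3), each such $z_k^p$ is nonincreasing for $p\ge0$, and

$$\chi_t:=\sum_{k\in N_\infty}\zeta_k^t\le ne^{-th_{r-1}}.$$

Remove $N_\infty$ from all the sets $N_l$. This preserves the symmetrizing conditions. The remaining variables have residuals of modulus at most $CR$, so a variable in $N_l$ moves by at most $CR\tau h_l$ in a window $t\ge0$. Consequently, the values of any variable outside $N_0$ in windows $t-2,t-1,t$ differ by at most $C\sigma_t$, where

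$$\sigma_t=\varepsilon R+e^{-th_{r-1}}.$$

Let $y^l(z)$ agree with $z$ outside $N_{\le l}$ and satisfy the complementarity conditions with indices in $N_{\le l}$. By Lemma 2.1, $y^l$ is $C$-Lipschitz. It depends only on the entries outside $N_{\le l}$, and it fixes $z^*$. Let $d_l(t)$ be the largest distance, over all $k\in N$, between a value of $k$ in window $t$ and $y_k^l(\zeta^t)$. We have

$$d_l(-1)\le C,\qquad\|y^{r-1}(\zeta^t)-z^*\|\le C\chi_t.\tag{4.3}$$

*Step 2. Level zero.* Choose $u>0$ and $\theta<1$ with $|I-M[N_0]|u\le\theta u$, and measure variable $k\in N_0$ in units of $u_k$. Let $X_t$ be the largest distance of a level-zero value in window $t$ from $y^0(\zeta^t)$, with $X_t=0$ if $N_0$ is empty.

Fix $t\ge1$, and put $y=y^0(\zeta^t)$ and $X=X_{t-2}+C'\sigma_t$, where $C'$ is large. The level-zero values in window $t-2$ are within $X$ of $y$. Since $h_0=m_{kk}=1$, a level-zero computation in window $t-1$ or $t$ whose level-zero inputs are within $X$ of $y$ has its result within

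$$\theta X+C\sigma_t\le\tfrac12(1+\theta)X.$$

By induction, all level-zero values in these two windows are within $X$, and all local results are within $\frac12(1+\theta)X$.

Each $z_k^p$ in window $t$ is a convex combination of these local results and $\zeta_k^{t-1}$. By (3.3), the latter has weight at most $e^{-1}$. Hence $X_t\le\theta'X_{t-2}+C\sigma_t$ with a constant $\theta'<1$. Also $X_{-1}\le C$, and the argument for $t=1$ gives $X_0\le C$. Therefore

$$d_0(t)\le C\ \text{ for all }t,\qquad d_0(t)\le C\varepsilon R\ \text{ for }t\ge t_0,\tag{4.4}$$

where $t_0=O(\tau^{r-1})$ for fixed $\varepsilon$ and $R$.

*Step 3. A higher level.* Let $l\ge1$, $s\ge0$ and $\delta>0$, and suppose that $d_{l-1}(t)\le\delta$ for $t\ge s-1$. If $N_l$ is empty, then $d_l=d_{l-1}$. So let $m=|N_l|\ge1$. In this step $\varepsilon$ is sufficiently small in terms of $M$, $R$ and $\delta$.

Write $x=z_{N_l}$ and $x^*=z^*_{N_l}$, and let $\xi$ collect the entries of $z$ outside $N_{\le l}$. Put

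$$g(x,\xi)=(My^{l-1}(z)+q)_{N_l}.$$

This map is Lipschitz and piecewise affine. Its Jacobians with respect to $x$ are among the matrices $M[S\cup N_l]/M[S]$ with $S\subseteq N_{<l}$. These are symmetric P-matrices, hence positive definite. Thus $g(\cdot,\xi)$ is the gradient of the $c$-strongly convex function

$$f(x,\xi)=\int_0^1g\big(x^*+\lambda(x-x^*),\xi\big)^T(x-x^*)\,d\lambda.$$

For $S\subseteq N_l$, let $x^S$ minimize $f(\cdot,\xi)$ over the vectors that are nonnegative on $S$ and agree with $x$ elsewhere. Put $f_S=f(x^S,\xi)$. The vector $x^S$ is obtained by solving the complementarity conditions on $N_{<l}\cup S$. It is therefore a $C$-Lipschitz function of $z$, equal to $x^*$ at $z^*$. Since $\|g\|\le CR$ at $z^*$, each $f_S$ is $CR$-Lipschitz on the ball $\|z-z^*\|\le R$.

Let $b_j=\Gamma^j\delta^2$, where $\Gamma\ge3$ will depend only on $M$, and define

$$V(z)=\max_{S\subsetneq N_l}\big(f_S-f_{N_l}+b_{|S|}\big),\qquad V_t=V(\zeta^t).$$

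For nonnegative $z$ in the ball, strong convexity and $f_S\le f_\emptyset$ give

$$c\|x-x^{N_l}\|^2\le V(z)\le b_m+CR\|z-z^*\|.\tag{4.5}$$

Because $y^l=y^{l-1}\circ y^l$, it follows that

$$d_l(t)\le\delta+C\sqrt{V_t}.\tag{4.6}$$

Now take $z=\zeta^t$ with $t\ge s$, and let $v$ be the increment of $x$ over window $t$. First replace $x$ by $x+v$, keeping $\xi$ fixed. As $\|v\|\le CR\varepsilon$, each term of the maximum changes by at most $\delta^2/2$.

Suppose that $V_t\ge b_m$. Consider a set $S$ whose term is at least $V_t-\delta^2$, and put $j=|S|$. Comparison with $\emptyset$ and with $S\cup\{k\}$ gives

$$f_\emptyset-f_S\le b_j,\qquad f_S-f_{S\cup\{k\}}\ge(\Gamma-2)b_j\quad(k\in N_l\setminus S).\tag{4.7}$$

When $S\cup\{k\}=N_l$, the second inequality uses $V_t\ge b_m$.

The first inequality gives $\|x-x^S\|\le C\sqrt{b_j}$. Every vector $\tilde z$ used in window $t$ is within $3\delta$ of $y^{l-1}(\zeta^t)$, because $\zeta^t$ belongs to both windows $t-1$ and $t$. So every residual of $k$ in window $t$ differs from $\bar g_k=g_k(x^S,\xi)$ by at most $C\sqrt{b_j}$.

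Put $\eta=x_k^{S\cup\{k\}}-x_k\ge-x_k$. The second inequality in (4.7), strong convexity and the optimality of $x^S$ yield

$$(\Gamma-2)b_j\le-\bar g_k\eta-\tfrac c2\eta^2.$$

Hence $\bar g_k^2\ge2c(\Gamma-2)b_j$. If $\bar g_k>0$, then also $x_k\ge\delta^2/\bar g_k\ge\delta^2/(CR)$.

Fix $\Gamma$ so large that $\bar g_k$ and all these residuals have the same sign and modulus at least $\delta$. For small $\varepsilon$ the projection is then inactive for $k$ throughout the window. By (A3) and (3.3), $v_k$ has the sign of $-\bar g_k$, and $|v_k|\ge h_l\delta$. Using $x^S+\sum_{k\notin S}v_ke_k$ as a trial point, we see that $f_S$ decreases by at least

$$\sum_{k\in N_l\setminus S}(\delta-C|v_k|)\,|v_k|\ge\tfrac12h_l\delta^2.$$

The quantity $f_{N_l}$ does not depend on $x$, and the other terms stay below $V_t-\delta^2/2$. Thus $V$ decreases by at least $h_l\delta^2/2$ whenever $V_t\ge b_m$.

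Next update $\xi$. Since $\tau h_{l+1}=\varepsilon h_l$, it moves by at most $CR\varepsilon h_l+\chi_t-\chi_{t+1}$. For small $\varepsilon$ we obtain, in all cases,

$$V_{t+1}\le\max\{V_t-\tfrac14h_l\delta^2,\ 2b_m\}+C_1R(\chi_t-\chi_{t+1}).$$

Therefore

$$V_t\le\max\{V_s-\tfrac14(t-s)h_l\delta^2,\ 2b_m\}+C_1R\chi_s,\qquad t\ge s.\tag{4.8}$$

*Step 4. Choice of the constants.* First take $s=0$. By (4.4), $d_0\le C\sqrt R$. If $d_{l-1}\le\delta=C\sqrt R$, then (4.5) gives $V_0\le CR$. By (4.8) and (4.6), $d_l\le C\sqrt R$ with a larger constant. Induction and (4.3) show that all values are within $C\sqrt R$ of $z^*$. Fix $R$ so that this is at most $R/2$.

Multiply the starting errors by $\lambda\in[0,1]$. The largest error up to window $\bar t$ is continuous in $\lambda$ and vanishes at $\lambda=0$. We have just shown that it cannot lie in $(R/2,R]$. It is therefore at most $R/2$ at $\lambda=1$. This justifies the standing assumption for every $\bar t$.

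Finally let $\delta_0>0$ be small. For small $\varepsilon$, after $O(\tau^{r-1})$ windows we have $d_0(t)\le\delta_0$ and $C_1R\chi_t\le\delta_0^2$. Suppose that $d_{l-1}\le\delta$ from some later window on, where $\delta\ge\delta_0$. By (4.5) and (4.8), $V_t\le3b_m$ after $O(1/h_l)$ further windows. From then on $d_l\le C_2\delta$, by (4.6).

Thus, after $O(\tau^{r-1})$ windows in all, every error is at most $C_2^{r-1}\delta_0+C\delta_0^2$. Choose $\delta_0$ to make this at most $1/2$. Then choose $\varepsilon$ for the finitely many values of $\delta$ that were used. ∎

## 5. Lower Bounds

For $Z\subseteq N$, put $A=M[Z]$ and define on $\mathbb R^Z$ the matrices

$$G_k(h)=I-he_ke_k^TA,\qquad k\in Z.$$

They are affine in $h$, and $G_k(h)^j=G_k(1-(1-h)^j)$.

Given numbers $\mu_k\in(0,1]$, the *length* of $G_k(h)$, $h\ge0$, is the least $j\ge1$ with $h\le1-(1-\mu_k)^j$. For $h\le1/2$ it is at most $1+2h/\mu_k$. A *round* is a product of such factors, of total length at most $\tau/4$, in which every $k\in Z$ occurs at least once with $h\ge\mu_k$.

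**Lemma 5.1.** *Suppose that a choice of parameters has finite halving time $T$. Then there are $\mu_k\in(0,1]$, $k\in N$, such that*

(1) *$T\ge3\tau/(4\mu_k)$ for every $k$;*

(2) *for every nonempty $Z\subseteq N$, every product of rounds has spectral radius less than 1.*

*Proof.* Choose $q$ so that $z^*$ is the indicator vector of $Z$ and $Mz^*+q$ is that of $N\setminus Z$. Let the initial error be supported in $Z$, and let all reads be current. A *$k$-step*, for $k\in Z$, is a step with

$$J_i(p)=J_i\cap\big(\{k\}\cup(N\setminus Z)\big)\quad\text{for all }i.$$

Over any prescribed finite number of steps, if the initial error is small enough, the variables outside $Z$ remain zero and the projections in $Z$ are inactive. The terms with $\gamma_1,\gamma_2$ then vanish in row $k$. So a $k$-step multiplies the error by $G_k(\lambda_k)$, where

$$\lambda_k=\beta\big[1-(1-\omega_1\varphi_k^{(1)})(1-\omega_2\varphi_k^{(2)})\big].$$

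Put $\mu_k=1-(1-\lambda_k)^2$. Two successive $k$-steps give $G_k(\mu_k)$.

For (1), take $Z=\{k\}$. Make every $\tau$-th step a $k$-step, and otherwise update only the variables outside $Z$. Then $(1-\mu_k)^{\lfloor T/\tau\rfloor}\le1/4$. Hence $\mu_k\in(0,1]$, and Bernoulli's inequality gives (1).

For (2), note that a factor $G_k(h)$ of length $j$ is a convex combination of $I$ and $G_k(\mu_k)^j$. If $h\ge\mu_k$, it is a convex combination of $G_k(\mu_k)$ and $G_k(\mu_k)^j$. A round is therefore a convex combination of the matrices of step sequences that have at most $\tau/2$ steps and contain a $k$-step for every $k\in Z$.

Any concatenation of such sequences is $\tau$-bounded. By convexity, every product of at least $T$ rounds has norm at most $1/2$. Applying this to powers proves (2). ∎

For $S\subseteq Z$, let $P_Sx$ be the vector that agrees with $x$ outside $S$ and satisfies $(AP_Sx)_S=0$. An *$S$-product* is a product $F$ of factors $G_k(h)$ with $k\in S$. It satisfies $P_SF=FP_S=P_S$. An *$S$-gauge* is a seminorm $\nu$ whose null space is the range of $P_S$. We say that $F$ has *rate* $\lambda\in(0,1]$ for $\nu$ if $\nu(Fx)\le(1-\lambda)\nu(x)$ for all $x$.

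**Lemma 5.2.** *Let $\nu$ be an $S$-gauge and $k\in Z\setminus S$. There are an $(S\cup\{k\})$-gauge $\nu'$ and $\eta\in(0,1/2]$ with the following property. If an $S$-product $F$ has rate $\lambda$ for $\nu$, and $0<h\le\eta\lambda$, then $FG_k(h)$ has rate $\eta h$ for $\nu'$.*

*Proof.* Put $\psi(x)=(AP_Sx)_k$. Then $\psi\circ F=\psi$, and $s=\psi(e_k)=\Delta(S\cup\{k\})/\Delta(S)>0$. The functional $(Ax)_k-\psi(x)$ vanishes on the range of $P_S$, so it is bounded by a multiple of $\nu(x)$. For $x'=G_k(h)x$ and $sh\le1$, this gives

$$|\psi(x')|\le(1-sh)|\psi(x)|+Ch\nu(x),\qquad\nu(x')\le\nu(x)+Ch\big(\nu(x)+|\psi(x)|\big).$$

Set $\nu'=\nu+(2C/s)|\psi|$. This is an $(S\cup\{k\})$-gauge, and

$$\nu'(Fx')\le(1-\lambda+C'h)\,\nu(x)+\Big(1-\frac{sh}2\Big)\frac{2C}s|\psi(x)|,$$

where $C'=C+2C^2/s$. Any sufficiently small $\eta$ has the required property. ∎

**Theorem 5.1.** *For every P-matrix $M$ there is $c>0$ such that, for every $\tau$, every multisplitting and every choice of parameters, the halving time is at least $c\tau^{r_-(M)}$.*

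*Proof.* Put $r=r_-(M)$. For $r=1$ use Lemma 5.1(1). Let $r\ge2$, and suppose that $T/\tau^r\to0$ along a sequence of choices. Then $\tau\to\infty$, and $\tau^{r-1}\mu_k\to\infty$ for every $k$ by Lemma 5.1(1). After passing to a subsequence, there are integers $\ell(k)\in\{0,\dots,r-2\}$ and a constant $b>0$ with

$$\tau^{\ell(k)}\mu_k\le b,\qquad\tau^{\ell(k)+1}\mu_k\to\infty.\tag{5.1}$$

In particular, a factor $G_k(h)$ with $h\le1/2$ and $h=O(\tau^{-\ell(k)})$ has length $o(\tau)$.

The map $\ell$ has only $r-1$ levels. So there is an obstruction $(u,v,W)$ in which $u$ and $v$ both have the highest level of $Z=W\cup\{u,v\}$. The projection $P_{Z\setminus\{u\}}$ maps $x$ to $x_u$ times a vector whose $u$-entry is 1 and whose $v$-entry is $-Q_{vu}/Q_{vv}$. The same holds with $u$ and $v$ exchanged. By (2.2),

$$\rho\big(P_{Z\setminus\{u\}}P_{Z\setminus\{v\}}\big)=\left|\frac{Q_{uv}Q_{vu}}{Q_{uu}Q_{vv}}\right|>1.\tag{5.2}$$

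We shall approximate this product arbitrarily well by products of rounds. By continuity of the spectral radius, that contradicts Lemma 5.1(2).

First let $S\subseteq Z\cap N_0$. Apply Lemma 5.2 repeatedly, starting from the empty set, $\nu=0$, $F=I$ and $\lambda=1$. This gives an $S$-product $\Sigma_S$, independent of $\tau$ and with all steps at most $1/2$, that has a positive rate for an $S$-gauge $\nu_S$. As $\nu_S$ is a norm on the vectors supported in $S$, we have $\Sigma_S^t\to P_S$. Put

$$B_S=\Sigma_S^t\prod_{k\in S}G_k(\mu_k).$$

The last product is bounded uniformly in $\tau$, both in norm and with respect to $\nu_S$. For large fixed $t$, the matrix $B_S$ is therefore as close to $P_S$ as we wish and has rate $1/2$ for $\nu_S$. Its total length is $o(\tau)$.

If $\ell(u)=0$, then $B_{Z\setminus\{u\}}B_{Z\setminus\{v\}}$ is a round for large $\tau$, and we are done.

Otherwise put $S=Z\cap N_0$. List $Z\setminus S$ as $k_1,\dots,k_m$ in order of nondecreasing level, with $k_m=u$; here $m\ge2$. For a small fixed $\kappa\in(0,1)$ set

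$$h_j=b\,\kappa^{j-m}\tau^{-\ell(k_j)},\qquad F=B_S\,G_{k_1}(h_1)\cdots G_{k_{m-1}}(h_{m-1}).$$

Then $h_j\ge\mu_{k_j}$, $h_{j+1}\le\kappa h_j$ and $h_1\to0$. By (5.1), $FG_u(h_m)$ is a round for large $\tau$.

Apply Lemma 5.2 to $k_1,\dots,k_{m-1}$ in turn, and let $\eta$ be the smallest of the resulting constants. If $\kappa\le\eta^2$ and $\tau$ is large, then $F$ has rate $\eta h_{m-1}$ for a $(Z\setminus\{u\})$-gauge $\nu$. Neither $\eta$ nor $\nu$ depends on $\kappa$ or $\tau$.

Since $F$ does not change $x_u$, in the norm $\|x\|_*=\nu(x)+|x_u|$ we have

$$\|F\|_*\le1,\qquad\|F^t-P_{Z\setminus\{u\}}\|_*\le e^{-\eta h_{m-1}t},\qquad\|G_u(h_m)-I\|_*\le Ch_m.$$

For $t=\lceil\kappa^{-1/2}/h_{m-1}\rceil$ it follows that

$$\big\|(FG_u(h_m))^t-P_{Z\setminus\{u\}}\big\|_*\le e^{-\eta/\sqrt\kappa}+e^{2C\sqrt\kappa}-1.$$

The right-hand side tends to zero with $\kappa$. Exchanging $u$ and $v$ approximates the other factor in (5.2), which completes the proof. ∎

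The schedules in this proof never read outdated information. Changes in the relative frequencies of the updates are enough.

## 6. Examples and Exact Exponents

An *odd ranking* of a graph $G$ is a level map on its vertices such that no simple path of odd length attains its highest level at both ends. Let $\pi(G)$ be the least number of levels in an odd ranking. Without the word "odd" this is the usual vertex ranking number [6].

A skew-symmetric matrix $K$ with graph $G$ is called *generic* if $\det K[S]\ne0$ whenever the subgraph induced by $S$ has a perfect matching. Each such determinant is a nonzero polynomial in the entries, so almost every $K$ with graph $G$ is generic.

**Theorem 6.1.** *Let $K$ be skew-symmetric with graph $G$, and let $M=I+aK$. Then $r_+(M)\le\pi(G)$ for every real $a$. If $K$ is generic and $a$ is sufficiently large, then $r_-(M)=r_+(M)=\pi(G)$, and*

$$c\,\tau^{\pi(G)}\le T(M,\tau)\le C\,\tau^{\pi(G)},\qquad\tau\ge1,$$

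*with $c,C>0$ depending only on $M$.*

*Proof.* The matrix $M$ is positive definite. Take an odd ranking. No edge joins two vertices of $N_0$, so $M[N_0]=I$. For $u,v\in N_l$ and $W\subseteq N_{<l}$, every path with nonzero weight in (2.1) has even length. Reversing it does not change $m(P)$, so $Q_{uv}=Q_{vu}$. The ranking is therefore symmetrizing.

Now let $K$ be generic, and take an odd path with ends $u,v$ and inner vertex set $W$. The subgraphs on $W$ and on $W\cup\{u,v\}$ both have perfect matchings. So the left-hand side of (2.3) is a polynomial in $a$ of degree $2|W|+2$ with positive leading coefficient. Skew-symmetric matrices of odd order are singular, so the right-hand side has degree at most $2|W|$.

For large $a$, every odd path thus gives an obstruction, and $r_-(M)\ge\pi(G)$. The remaining assertions follow from (3.4). ∎

Every bipartite graph with an edge has $\pi(G)=2$, with its two sides as levels. In general the exponent is hard to compute. The following reduction adapts the one for ordinary rankings in [6].

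**Theorem 6.2.** *Given $G$ and $r$, it is NP-hard to decide whether $\pi(G)\le r$.*

*Proof.* Deciding whether a bipartite graph $H$ contains $K_{t,t}$, for a given $t\ge3$, is NP-complete [11]. Let $H$ have $n$ vertices and let $G$ be its complement. We show that $H$ contains $K_{t,t}$ if and only if $\pi(G)\le n-t$.

Given a $K_{t,t}$, put one vertex from each of its sides on each of the lowest $t$ levels. Give all other vertices distinct higher levels. This is an odd ranking with $n-t$ levels.

Conversely, the two sides of $H$ are cliques of $G$. An odd ranking with at most $n-t$ levels must therefore have $t$ levels $\{a_i,b_i\}$ with one vertex from each side. Let $\{a_t,b_t\}$ be the highest of them. An edge $a_ib_j$ of $G$ would have $i\ne j$. Since $t\ge3$, it would extend within these $2t$ vertices to a path of length three from $a_t$ to $b_t$. This is impossible, so these vertices form a $K_{t,t}$ in $H$. ∎

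We now move the lower bound to the boundary of the H-matrices. Let $K$ be generic and $a$ large, as in Theorem 6.1. Replace each vertex $x$ of $G$ by a pair of indices. For each edge $xy$, select one index $k$ in the pair $x$ and one index $j$ in the pair $y$.

Define $M_\delta$ to have unit diagonal, both off-diagonal entries $-(1-\delta)$ within each pair, and

$$m_{kj}=-m_{jk}=2\delta aK_{xy}$$

at the selected positions. All other entries are zero. For $0<\delta<1$, the symmetric part of $M_\delta$ is a strictly diagonally dominant M-matrix, so $M_\delta$ is positive definite.

**Lemma 6.1.** *For all sufficiently small $\delta>0$, $r_-(M_\delta)\ge\pi(G)$.*

*Proof.* Take an odd path in $G$ with vertex set $Y$ and ends $x,y$. Let $Z$ be the union of its pairs, and let the columns of $E$ be their indicator vectors. We have $M_\delta[Z]=A_0+\delta A_1$, where $A_0$ is symmetric with null space equal to the range of $E$, and $E^TA_1E=2(I+aK[Y])$. Block inversion with respect to this null space gives

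$$\lim_{\delta\to0}\delta\,M_\delta[Z]^{-1}=\tfrac12E(I+aK[Y])^{-1}E^T.\tag{6.1}$$

The ratio in (2.2) is the same for $Q$ and $Q^{-1}$, and $Q^{-1}$ is the principal submatrix of $M_\delta[Z]^{-1}$ on $\{u,v\}$. The path gives an obstruction for $I+aK$. By (6.1), for small $\delta$ the triple $(u,v,Z\setminus\{u,v\})$ is then an obstruction for $M_\delta$, for either choice of $u$ in the pair $x$ and of $v$ in the pair $y$.

Given an unobstructed level map for $M_\delta$, assign to each vertex of $G$ the higher level in its pair. By what was just proved, this is an odd ranking. ∎

A matrix of order $\tilde n^2$ is *five-point* if it is indexed by an $\tilde n\times\tilde n$ grid and its nonzero off-diagonal entries join only horizontal or vertical neighbours. This is the pattern of the test matrix in [3].

**Theorem 6.3.** *Let $\tilde n\ge5$.*

(1) *For every $\eta>0$ there is a positive definite five-point matrix $M$ with unit diagonal such that $(M+M^T)/2$ is an M-matrix,*

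$$\|M-M^T\|<\eta,\qquad\rho(|I-M|)<1+\eta,$$

*and $T(M,\tau)\ge c\,\tau^{\lfloor(\tilde n-1)/4\rfloor}$ for all $\tau\ge1$.*

(2) *Every five-point P-matrix satisfies $T(M,\tau)\le C\tau^{3\tilde n}$ for all $\tau\ge1$.*

*Here $c,C>0$ depend only on $M$.*

*Proof.* (1) Put $b=\lfloor(\tilde n-1)/4\rfloor$. For $1\le i,j\le2b$, form the pair $(i,j)$ from two grid points in row $i$. Use columns $2j-1,2j$ if $i$ is odd, and columns $2j,2j+1$ if $i$ is even. Two pairs are joined by at most one grid edge. Their adjacency graph $G$ is a $2b\times2b$ grid with one diagonal in each square.

Construct $M_\delta$ using these grid edges, and extend it by the identity on the unused points. The result $M$ is five-point, with $\|M-M^T\|=O(\delta)$ and $\|I-M\|\le1+O(\delta)$. Obstructions of $M_\delta$ remain obstructions of $M$. By Lemma 6.1 and Theorem 5.1, it suffices to prove $\pi(G)\ge b$.

In a 2-connected graph containing a triangle, any two distinct vertices are joined by an odd path. Indeed, Menger's theorem gives disjoint paths from them to the triangle, each meeting it only in its last vertex. These last vertices can be joined directly or through the third vertex, and one choice gives odd length. Hence an odd ranking attains its maximum exactly once on every such subgraph.

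Divide $G$ into $b$ horizontal strips of two rows, and also into $b$ vertical strips of two columns. Each strip is 2-connected and contains a triangle. A horizontal and a vertical strip share four vertices. So any union of strips that includes both kinds is 2-connected, and has a unique vertex of highest level.

Start with all strips. Discard one strip of each kind, chosen so that no remaining strip contains that vertex. The highest level on the union strictly decreases. Repeating this exhibits $b$ different levels.

(2) Use nested dissection [12]. In an $s\times s$ grid, give the vertices of a middle row distinct top levels. In each of the two remaining parts, give the vertices of a middle column distinct levels below these, using the same levels in both parts. Continue in the four remaining grids, whose sides are at most $\lfloor s/2\rfloor$.

The number $t(s)$ of levels satisfies $t(s)\le3s/2+t(\lfloor s/2\rfloor)$, so $t(\tilde n)\le3\tilde n$. Every path between two vertices of equal level passes through a higher level. Hence $M[N_0]=I$, and by (2.1) all the matrices $M[S\cup N_l]/M[S]$ with $S\subseteq N_{<l}$ are diagonal. Theorem 4.1 applies. ∎

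Since obstructions are strict inequalities, the lower bound in Theorem 6.3(1) persists under sufficiently small perturbations of $M$. Positive definiteness also gives $\|I-hM\|_2<1$ for small $h>0$. The synchronous iteration $z\mapsto(z-h(Mz+q))_+$ is thus a contraction, and processors that wait for one another halve the error in $O(\tau)$ steps. For these matrices, removing the waits raises the exponent from 1 to order $\sqrt n$, however the stationary parameters are chosen.

The matrices in Theorem 6.3(1) become nearly singular as $\eta\to0$, and we claim no uniformity of the constants in $\eta$ or $n$. For a general P-matrix the exponents in (3.4) may differ, and we have not determined the exact order in that case.

## References

[1] B.H. Ahn, Solution of nonsymmetric linear complementarity problems by iterative methods, *J. Optim. Theory Appl.,* **33** (1981), 175-185.

[2] Z.Z. Bai, D.J. Evans, Matrix multisplitting relaxation methods for linear complementarity problems, *Intern. J. Computer Math.,* **63** (1997), 309-326.

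[3] Z.Z. Bai, Y.G. Huang, Relaxed asynchronous iterations for the linear complementarity problem, *J. Comput. Math.,* **20** (2002), 97-112.

[4] Z.Z. Bai, Y.G. Huang, A class of asynchronous parallel multisplitting relaxation methods for large sparse linear complementarity problems, *J. Comput. Math.,* **21** (2003), 773-790.

[5] D.P. Bertsekas, J.N. Tsitsiklis, Parallel and Distributed Computation: Numerical Methods, Prentice Hall, Englewood Cliffs, 1989.

[6] H.L. Bodlaender, J.S. Deogun, K. Jansen, T. Kloks, D. Kratsch, H. Müller, Z. Tuza, Rankings of graphs, *SIAM J. Discrete Math.,* **11** (1998), 168-181.

[7] E. Carson, Y. Ma, Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: A unified convergence-rate analysis, arXiv:2609.15605, 2026.

[8] D. Chazan, W. Miranker, Chaotic relaxation, *Linear Algebra Appl.,* **2** (1969), 199-222.

[9] R.W. Cottle, J.S. Pang, R.E. Stone, The Linear Complementarity Problem, Academic Press, Boston, 1992.

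[10] M.E. Fisher, A.T. Fuller, On the stabilization of matrices and the convergence of linear iterative processes, *Proc. Cambridge Philos. Soc.,* **54** (1958), 417-425.

[11] M.R. Garey, D.S. Johnson, Computers and Intractability, Freeman, San Francisco, 1979.

[12] A. George, Nested dissection of a regular finite element mesh, *SIAM J. Numer. Anal.,* **10** (1973), 345-363.

[13] H.K. Khalil, P.V. Kokotović, D-stability and multi-parameter singular perturbation, *SIAM J. Control Optim.,* **17** (1979), 56-65.

[14] B. Kumar, A.K.S. Sengar, Deepmala, Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: A review, arXiv:2611.23948, 2026.

[15] O.L. Mangasarian, Solution of symmetric linear complementarity problems by iterative methods, *J. Optim. Theory Appl.,* **22** (1977), 465-485.

[16] R. Meshulam, On products of contractions, *Discrete Math.,* **154** (1996), 307-310.

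[17] P. Tseng, On the rate of convergence of a partially asynchronous gradient projection algorithm, *SIAM J. Optim.,* **1** (1991), 603-619.

[18] Z. Wang, X. Yi, M.M. Zavlanos, K.H. Johansson, First- and zeroth-order learning in asynchronous games, arXiv:2508.09111, 2025.
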